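# Generic failure of a semismooth Newton method for some control problems with infinite horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a class of box-constrained problems on spaces of finite measure, Casas proved that the no-gap second order condition and strict complementarity imply local superlinear convergence of a semismooth Newton method. We show that, if the measure is infinite, they do not even imply local convergence. The examples are strongly convex tracking problems for the heat equation on a bounded Lipschitz domain of dimension at most three, with infinite horizon and distributed controls whose lower bound is zero. For every Tikhonov parameter and a residual set of targets, strict complementarity holds, but the convergence is at best linear from every starting control that vanishes for large times. If the parameter is small, then for a residual set of targets the method converges from no such control, and its basin of attraction is meager. In contrast, if zero lies strictly between the bounds, local superlinear convergence holds for every target.

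**Key words.** semismooth Newton method, infinite horizon, optimal control, strict complementarity, lower bounds, Baire category

**MSC codes.** 49M15, 49K20, 49N10

## 1. Introduction

Let $\Omega\subset\mathbb R^n$, $1\le n\le3$, be a bounded Lipschitz domain, and set $Q_T=\Omega\times(0,T)$ and $Q=Q_\infty$. We study the semismooth Newton method for the problem

$$
(\mathrm P_T)\qquad \min_{\alpha\le u\le\beta}\ J(u):=\frac12\int_{Q_T}(y_u-y_d)^2\,dx\,dt+\frac\kappa2\int_{Q_T}u^2\,dx\,dt,
$$

where $\partial_ty_u-\Delta y_u=u$, $y_u=0$ on the lateral boundary, and $y_u(0)=y_0\in L^\infty(\Omega)$. Here $\kappa>0$, $-\infty\le\alpha\le0\le\beta\le\infty$, and $\alpha<\beta$. The target $y_d$ belongs to the Banach space $Y=L^2(Q)\cap L^\infty(Q)$. We write (P) for $(\mathrm P_\infty)$.

Casas [4] treats an abstract problem on a space of finite measure. He obtains local superlinear convergence at minimizers that satisfy the no-gap second order condition and strict complementarity. Earlier results for convex problems are in [11, 14]. The abstract SQP theory of [7] also assumes finite measure. This assumption excludes infinite horizon problems, whose optimality conditions and finite horizon approximations are studied in [5, 6].

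Some failures of the method are known. It can cycle on finite-dimensional problems [2, 8], and divergence has been observed numerically on control problems [15]. These failures are compatible with local convergence. For obstacle and Signorini problems, the low regularity of the multipliers destroys superlinear convergence or makes the iteration ill defined [13]. Problem (P) has no such lack of regularity. The gradient of the tracking term maps $L^2(Q)$ into $L^\infty(Q)$, the cost is strongly convex, and all Newton operators have uniformly bounded inverses.

Our purpose is to decide when the conclusion of [4] survives for (P). Let $L^2_c(Q)$ be the dense subspace of $L^2(Q)$ formed by the controls that vanish for large $t$. It contains $0$, every truncation in time of the solution $\bar u$, and the solutions of all finite horizon problems. We prove the following.

* If $\alpha<0<\beta$, local superlinear convergence holds for every target (Theorem 2.2).
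* Let $\alpha=0$ and let $\kappa>0$ be arbitrary. For a residual set of targets, strict complementarity holds and $\limsup_j\|u_j-\bar u\|_{L^2}^{1/j}\ge\rho_\kappa$ for every $u_0\in L^2_c(Q)$. The constant $\rho_\kappa>0$ is explicit and tends to $1$ as $\kappa\to0$ (Theorem 3.4).
* Let $\alpha=0$ and $\kappa\le\kappa_0(\Omega)$. For a residual set of targets, strict complementarity holds and the method converges from **no** $u_0\in L^2_c(Q)$. Its basin of attraction is meager, and nowhere dense if $\beta=\infty$ (Theorem 3.7).

In the last case, with $\beta=\infty$, the radius of convergence for $(\mathrm P_T)$ tends to zero as $T\to\infty$. The proofs use two classical devices: the gliding hump behind the Banach–Steinhaus theorem, and the approximation of relaxed controls by chattering [16].

Section 2 introduces the method and treats the cases in which it converges. Section 3 contains the two negative results. The appendix constructs the approximate cycle needed for the second one.

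## 2. The semismooth Newton method for (P)

We first collect the properties of (P) and show that strict complementarity is generic. Then we state the algorithm. Throughout, $\|\cdot\|$ is the $L^2$ norm or the associated operator norm, and $|E|$ is the Lebesgue measure of $E$.

### 2.1. Analysis of (P)

Let $A=-\Delta$ with Dirichlet conditions. Let $\lambda$ be its first eigenvalue and $\phi>0$ the corresponding eigenfunction with $\|\phi\|=1$. The semigroup $e^{-tA}$ preserves positivity and is contractive on $L^\infty(\Omega)$. Since $n\le3$, $A^{-1}$ is bounded from $L^2(\Omega)$ into the bounded continuous functions. It maps nonzero nonnegative functions to everywhere positive ones.

Because $\Omega$ is Lipschitz, the kernel of $e^{-A}$ lies between two positive multiples of $\phi(x)\phi(x')$; see [1, 9]. Consequently, for each eigenfunction $\tilde\phi$ and each nonzero $0\le\psi\in C_c^\infty(\Omega)$ there are $c,C>0$ with

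$$
|\tilde\phi|\le C\phi,\qquad c\phi\le A^{-1}\psi\le C\phi. \tag{2.1}
$$

Replacing $y_d$ by $y_d-e^{-tA}y_0$ is a translation of $Y$, so we assume $y_0=0$. Then $y_u=Gu$, where

$$
(Gu)(t)=\int_0^te^{-(t-s)A}u(s)\,ds,\qquad (G^*w)(t)=\int_t^\infty e^{-(s-t)A}w(s)\,ds .
$$

We use the second formula on $\Omega\times\mathbb R$ as well. Splitting the integral at $s=t+\delta$ gives, for every $\delta>0$,

$$
\|(G^*w)(t)\|_{L^\infty(\Omega)}\le\delta\|w\|_\infty+C_\delta\|w\|_{L^2(\Omega\times(t,\infty))}. \tag{2.2}
$$

Thus $G^*$ is bounded on $Y$, and similarly so is $G$. On $L^2(\Omega\times\mathbb R)$ we define $R=(-\partial_t^2+A^2)^{-1}$, that is,

$$
(Ru)(t)=\int_{\mathbb R}(2A)^{-1}e^{-|t-s|A}u(s)\,ds .
$$

The function $Ru$ is continuous, it is everywhere positive if $0\le u\ne0$, and

$$
\|(Ru)(t)\|_{L^\infty(\Omega)}\le C\int_{\mathbb R}e^{-\lambda|t-s|}\|u(s)\|_{L^2(\Omega)}\,ds. \tag{2.3}
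$$

If $u\in L^2(Q)$ is extended by zero, then $G^*Gu=Ru$ in $Q$. We set

$$
K=\kappa^{-1}G^*G,\qquad g=\kappa^{-1}G^*y_d,\qquad C_K=1+\|K\|,\qquad L=\|K\|_{\mathcal L(L^2,L^\infty)} .
$$

We have $0\le K\le(\kappa\lambda^2)^{-1}$. The unique solution of (P) is characterized by

$$
\bar u=\operatorname{Proj}_{[\alpha,\beta]}(\bar z),\qquad \bar z=g-K\bar u. \tag{2.4}
$$

The second order condition always holds, since $J''(u)v^2\ge\kappa\|v\|^2$. Strict complementarity means that $\bar z\notin\{\alpha,\beta\}$ a.e.

Hypothesis (H1) of [4] holds with $p=2$ and $\Phi(u)=\kappa(Ku-g)$. For $p=2$, hypothesis (H2) only asks that $\Phi'(u)$ be compact on $L^2$. This fails for (P). On a space of finite measure, however, it follows from (H1), because an operator bounded from $L^2$ to $L^\infty$ is then Hilbert–Schmidt. In this sense, finiteness of the measure is the only assumption that we give up.

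**Lemma 2.1.** *Strict complementarity holds for a residual set of targets in $Y$.*

*Proof.* The map $y_d\mapsto\bar u$ is Lipschitz from $Y$ into $L^2(Q)$, and hence into $Y$ by (2.4). Therefore $y_d\mapsto w=y_d-G\bar u$ is a homeomorphism of $Y$, with inverse $w\mapsto w+G\operatorname{Proj}_{[\alpha,\beta]}(G^*w/\kappa)$. Moreover, $\bar z=G^*w/\kappa$.

For $N\in\mathbb N$, the set of $w$ with $|\{G^*w/\kappa\in\{\alpha,\beta\}\}\cap Q_N|<1/N$ is open by Fatou's lemma. It is also dense. Indeed, $G^*(e^{-t}\phi)>0$, so the sets on which $G^*(w+\varepsilon e^{-t}\phi)$ takes a given value are disjoint for distinct $\varepsilon$. All but countably many of them are null. Intersecting over $N$ proves the lemma. ∎

### 2.2. The algorithm

For (P), Algorithm 2 of [4] takes the following form.

> **Algorithm 1.** Choose $u_0\in L^2(Q)$. For $j=0,1,\dots$:
>
> 1. Set $z_j=g-Ku_j$ and $I_j=\{\alpha<z_j<\beta\}$.
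> 2. Find $u_{j+1}$ with $u_{j+1}=g-Ku_{j+1}$ in $I_j$ and $u_{j+1}=\operatorname{Proj}_{[\alpha,\beta]}(z_j)$ in $Q\setminus I_j$.

The Newton operator associated with a measurable set $I$ is $M_I=\mathrm{Id}+\chi_IK$. Direct calculation gives

$$
M_I^{-1}=\mathrm{Id}-(\mathrm{Id}+\chi_IK\chi_I)^{-1}\chi_IK,\qquad KM_I^{-1}=K^{1/2}(\mathrm{Id}+K^{1/2}\chi_IK^{1/2})^{-1}K^{1/2}. \tag{2.5}
$$

Hence every step is uniquely solvable, and

$$
\|M_I^{-1}\|\le C_K,\qquad \|KM_I^{-1}\|\le\|K\|. \tag{2.6}
$$

Convergence always refers to $L^2(Q)$. Since $u_{j+1}=\operatorname{Proj}_{[\alpha,\beta]}(z_j)+\chi_{I_j}(z_{j+1}-z_j)$, the only possible limit is $\bar u$.

The next theorem follows from standard arguments; compare [3, 11, 12]. It shows that the restrictions in section 3 are needed.

**Theorem 2.2.** *Let $y_d\in Y$.*

1. *If $\alpha<0<\beta$, Algorithm 1 converges locally and superlinearly to $\bar u$.*
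2. *If $\kappa\lambda^2>1$, then $\limsup_j\|u_j-\bar u\|^{1/j}\le(\kappa\lambda^2)^{-1}$ for every $u_0\in L^2(Q)$.*

*Proof.* We have

$$
M_{I_j}(u_{j+1}-\bar u)=r_j:=\operatorname{Proj}_{[\alpha,\beta]}(z_j)-\operatorname{Proj}_{[\alpha,\beta]}(\bar z)-\chi_{I_j}(z_j-\bar z),
$$

and $|r_j|\le|z_j-\bar z|$. By (2.6), $\|z_{j+1}-\bar z\|\le\|K\|\|z_j-\bar z\|$ and $\|u_{j+1}-\bar u\|\le C_K\|z_j-\bar z\|$. This gives assertion 2.

Put $s=L\|u_j-\bar u\|$. Then $|r_j|\le s$, and $r_j$ vanishes outside

$$
E_s=\{0<|\bar z-\alpha|\le s\}\cup\{0<|\bar z-\beta|\le s\}.
$$

If $\alpha<0<\beta$, then $|E_s|<\infty$ for small $s$, because $\bar z\in L^2(Q)$. Thus $|E_s|\to0$ as $s\to0$. Assertion 1 follows from $\|u_{j+1}-\bar u\|\le C_KL|E_s|^{1/2}\|u_j-\bar u\|$. ∎

## 3. Failure of Algorithm 1 when a bound is zero

In this section $\alpha=0<\beta\le\infty$. The case $\alpha<\beta=0$ follows by a change of sign. The iteration becomes

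$$
u_{j+1}=M_{I_j}^{-1}(\chi_{I_j}g+b_j),\qquad b_j=\beta\chi_{\{z_j\ge\beta\}}, \tag{3.1}
$$

with $b_j=0$ if $\beta=\infty$.

The algorithm for $(\mathrm P_T)$ is obtained by replacing $K$ and $g$ with

$$
K_T=\kappa^{-1}G^*\chi_{Q_T}G,\qquad g_T=\kappa^{-1}G^*(\chi_{Q_T}y_d).
$$

Its iterates $u_j$, $j\ge1$, vanish for $t>T$. We have $0\le K_T\le K$, and $|K_Tv|\le K|v|$ pointwise. Hence (2.5), (2.6), and the bound $L$ remain valid for $K_T$ and $M_{I,T}=\mathrm{Id}+\chi_IK_T$, with the same constants. Furthermore, $g_T\to g$ and $K_Tv\to Kv$ in $L^2(Q)$ as $T\to\infty$. Unless stated otherwise, $T=\infty$.

### 3.1. Perturbations at large times

We shall add to the target a small term located at a very late time. The following notions serve to show that the rest of the data hardly interferes with it.

A set $\mathcal U\subset L^2(Q)$ is *tight* if it is bounded and

$$
\lim_{t\to\infty}\sup_{v\in\mathcal U}\|v\|_{L^2(\Omega\times(t,\infty))}=0.
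$$

Convergent sequences and finite sums of tight sets are tight.

**Lemma 3.1.** *If $\mathcal U$ is tight, then so are $\{K_Tv\}$ and $\{M_{I,T}^{-1}v\}$, where $v$ ranges over $\mathcal U$, $T$ over $(0,\infty]$, and $I$ over all measurable sets.*

*Proof.* The first claim follows from $|K_Tv|\le K|v|$ and (2.3). For the second, put $B=\chi_IK_T\chi_I$. The series

$$
(\mathrm{Id}+B)^{-1}=\sum_{i\ge0}C_K^{-i-1}(\|K\|\,\mathrm{Id}-B)^i
$$

converges in operator norm, uniformly in $I$ and $T$. By the first claim, each partial sum maps a tight set into a tight set independent of $I$ and $T$. So does the whole series, and (2.5) finishes the proof. ∎

A sequence of iterates is *$N$-confined* if $z_j<\beta$ a.e. in $\Omega\times(N,\infty)$ for all $j$. In that case the functions $b_j$ lie in a tight set that depends only on $N$ and $\beta$, and $I_j$ coincides with $\{z_j>0\}$ for $t>N$. If $\beta=\infty$, every sequence is $N$-confined.

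**Lemma 3.2.** *Every convergent sequence of iterates is $N$-confined for some $N\in\mathbb N$.*

*Proof.* By (2.2) and (2.3), $\bar z(t)$ and each $z_j(t)$ tend to zero in $L^\infty(\Omega)$ as $t\to\infty$. Moreover, $\|z_j-\bar z\|_\infty\le L\|u_j-\bar u\|\to0$. ∎

We call $F\subset Y\times L^2(Q)$ *avoidable* if it has the following property. For every tight $\mathcal U$ and every nonempty open $O\subset Y$, there are a nonempty open $O'\subset O$ and $r>0$ such that $F$ contains no pair with $y_d\in O'$ and $\operatorname{dist}(u_0,\mathcal U)<r$.

**Lemma 3.3.** *If $F$ is avoidable, then for a residual set of $y_d\in Y$ the section $\{u_0:(y_d,u_0)\in F\}$ is nowhere dense and disjoint from $L^2_c(Q)$.*

*Proof.* Apply the definition to $\mathcal U_m=\{u:\|u\|\le m,\ u=0\text{ for }t>m\}$. The union of all resulting sets $O'$ is open and dense. If $y_d$ belongs to this union for every $m\in\mathbb N$, its section misses an open neighborhood of the dense set $\bigcup_m\mathcal U_m=L_c^2(Q)$. ∎

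### 3.2. A lower bound for the rate of convergence

Put $\omega=(\lambda^2+1/\kappa)^{1/2}$. For $\gamma>\lambda$ with $\gamma\ne\omega$, define

$$
h(\gamma)=\frac1{\omega-\gamma}\log\frac{\omega-\lambda}{\gamma-\lambda}>0,\qquad \rho_\kappa=\sup_\gamma e^{-\gamma h(\gamma)}. \tag{3.2}
$$

**Theorem 3.4.** *Let $\alpha=0<\beta\le\infty$ and $\kappa>0$. For a residual set of targets in $Y$, strict complementarity holds and*

$$
\limsup_{j\to\infty}\|u_j-\bar u\|^{1/j}\ge\rho_\kappa \tag{3.3}
$$

*for all $u_0$ in a residual subset of $L^2(Q)$ that contains $L^2_c(Q)$.*

The choice $\gamma=2\lambda$ gives $1-\rho_\kappa=O(\sqrt\kappa\,|\log\kappa|)$ as $\kappa\to0$. The choice $\gamma=\lambda(1+\log\frac\lambda{\omega-\lambda})$ gives $\rho_\kappa\ge c/(\kappa\log\kappa)$ for large $\kappa$. In the latter regime, (3.3) matches the upper bound of Theorem 2.2 up to a logarithmic factor.

The proof is based on a traveling wave of the iteration. Fix $\gamma$, write $h=h(\gamma)$, and set

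$$
Z(t)=\begin{cases}-e^{-\gamma t}+\dfrac{\omega-\lambda}{\omega+\gamma}\,e^{\lambda t},&t\le0,\\[2mm] \dfrac{\gamma+\lambda}{\omega^2-\gamma^2}\big[(\gamma-\lambda)e^{-\gamma t}-(\omega-\lambda)e^{-\omega t}\big],&t\ge0.\end{cases}
$$

This function is $C^1$ and is negative on $(-\infty,0]$. On $[0,\infty)$, the function $e^{\omega t}Z(t)$ is strictly increasing and vanishes at $h$. The functions $Z_s(t)=e^{-\gamma s}Z(t-s)$ satisfy $Z_s+e^{-\gamma t}\in H^2(\mathbb R)$ and

$$
-Z_s''+\lambda^2Z_s+\kappa^{-1}\chi_{(s,\infty)}Z_s=(\gamma^2-\lambda^2)e^{-\gamma t}. \tag{3.4}
$$

*Example 3.5.* Let $\beta=\infty$ and $y_d=-\kappa(\lambda+\gamma)e^{-\gamma t}\phi$. Then $g=-e^{-\gamma t}\phi<0$, so $\bar u=0$ and strict complementarity holds. By (3.4), $Z_s\phi=g-K(\chi_{(s,\infty)}Z_s\phi)$ for $s\ge0$. This function is positive exactly for $t>s+h$. Hence $u_j=\chi_{(jh,\infty)}Z_{jh}\phi$ is a sequence of iterates. It starts at the unconstrained minimizer and satisfies

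$$
\|u_{j+1}-\bar u\|=e^{-\gamma h}\|u_j-\bar u\|\qquad\text{for all }j\ge0 .
$$

We next obtain a comparable sequence on the whole time axis that starts from zero.

**Lemma 3.6.** *Let $0<\rho<\rho_\kappa$. There are $w\in(L^2\cap L^\infty)(\Omega\times\mathbb R)$ and $v_j,\zeta_j\in L^2(\Omega\times\mathbb R)$ such that*

$$
v_0=0,\qquad\zeta_j=\kappa^{-1}(G^*w-Rv_j)\ne0\ \text{ a.e.},\qquad v_{j+1}=\chi_{\{\zeta_j>0\}}\zeta_{j+1},
$$

*and $\sup_j\rho^{-j}\|v_{j+1}-v_j\|=\infty$.*

*Proof.* All functions will be products of $\phi(x)$ with a function of $t$, and we omit the factor $\phi$. On such functions $R=(\lambda^2-\partial_t^2)^{-1}$. Choose $\gamma$ and $h'>h(\gamma)$ with $e^{-\gamma h'}>\rho$. Let

$$
\bar\zeta(t)=\begin{cases}-(1+t)e^{\lambda t},&t\le0,\\-e^{-\gamma t},&t\ge0,\end{cases}\qquad \bar v=\max\{\bar\zeta,0\},\qquad \zeta_0=\bar\zeta+\kappa^{-1}R\bar v .
$$

Then $w=\kappa(\lambda\zeta_0-\zeta_0')$ is bounded and square integrable, and $G^*w=\kappa\zeta_0$. Since $R$ is positive semidefinite, the recursion determines $v_j$ and $\zeta_j$ uniquely. Away from $t=0$, $\zeta_j$ is locally in $H^2$ and

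$$
-\zeta_j''+\lambda^2\zeta_j+v_j/\kappa=-\bar\zeta''+\lambda^2\bar\zeta+\bar v/\kappa>0 .
$$

The left side vanishes a.e. on $\{\zeta_j=0\}$, so this set is null.

Suppose that $\zeta_j>0$ on $(s,\infty)$ for some $s>0$. Write $\chi=\chi_{\{\zeta_j>0\}}$ and $\mathcal L=-\partial_t^2+\lambda^2+\chi/\kappa$. We have $\zeta_{j+1}-\bar\zeta\in H^2(\mathbb R)$ and

$$
\mathcal L(\zeta_{j+1}-\bar\zeta)=(\bar v-\chi\bar\zeta)/\kappa\ge0.
$$

The maximum principle gives

$$
\zeta_{j+1}(0)\ge-1\ge Z_s(0)-e^{-(\gamma+\lambda)s}.
$$

On $(0,\infty)$ we have $\mathcal L\zeta_{j+1}=(\gamma^2-\lambda^2)e^{-\gamma t}\ge\mathcal LZ_s$, by (3.4) and because $Z_s<0$ on $(0,s)$. The function $m(t)=\min\{1,e^{-\omega(t-s)}\}$ satisfies $\mathcal Lm\ge0$ weakly. The maximum principle on $(0,\infty)$ now yields $\zeta_{j+1}\ge Z_s-e^{-(\gamma+\lambda)s}m$. In particular,

$$
\zeta_{j+1}(s+t)\ge e^{-\gamma s-\omega t}\big(e^{\omega t}Z(t)-e^{-\lambda s}\big)\qquad(t\ge0). \tag{3.5}
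$$

Let $c=\frac12e^{\omega h'}Z(h')>0$. For $t>0$ we have $\zeta_0=c'e^{-\lambda t}-e^{-\gamma t}$ with $c'>0$. Thus we can choose $s_0>0$ with $\zeta_0>0$ on $(s_0,\infty)$ and $e^{-\lambda s_0}\le c$. Put $s_j=s_0+jh'$. By (3.5) and induction, $\zeta_j>0$ on $(s_j,\infty)$ and

$$
v_{j+1}(s_j+t)=\zeta_{j+1}(s_j+t)\ge ce^{-\gamma s_j-\omega t}\qquad(t\ge h').
$$

Since $\bar v=0$ on $(0,\infty)$, this gives $\|v_{j+1}-\bar v\|\ge c''e^{-\gamma h'j}$ with $c''>0$.

If $\|v_{j+1}-v_j\|=O(\rho^j)$, then $v_j$ converges with error $O(\rho^j)$ to a solution of $v=\max\{\zeta_0-Rv/\kappa,0\}$. This is the optimality condition of a strongly convex problem, and its only solution is $\bar v$. This contradicts the preceding lower bound. ∎

*Proof of Theorem 3.4.* For $N\in\mathbb N$ and rational $\rho\in(0,\rho_\kappa)$, let $F_{N,\rho}$ consist of the pairs $(y_d,u_0)$ whose iterates are $N$-confined and satisfy $\|u_{j+1}-u_j\|\le N\rho^j$ for all $j$. By Lemma 3.2, every pair that violates (3.3) lies in one of these sets. In view of Lemmas 2.1 and 3.3, it suffices to show that $F_{N,\rho}$ is avoidable.

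Suppose that the definition fails for $\mathcal U$ and $O$, and fix $y_d^*\in O$. Write $\tau_kv$ for the restriction of $v(x,t-k)$ to $Q$. Multiply all the functions of Lemma 3.6 by a small positive number, so that $O$ contains the ball of radius $1/k$ about $y_d^*+\tau_kw$ for all large $k$. Then there are $(y_{d,k},u_{0,k})\in F_{N,\rho}$ with

$$
\|y_{d,k}-y_d^*-\tau_kw\|_Y<1/k,\qquad\operatorname{dist}(u_{0,k},\mathcal U)<1/k .
$$

We attach the index $k$ to the associated quantities. The sequence $f_k=\kappa^{-1}G^*(y_{d,k}-\tau_kw)$ converges, so it is tight. Moreover, $K\tau_kv-\tau_kRv/\kappa\to0$ in $L^2(Q)$ for every $v\in L^2(\Omega\times\mathbb R)$.

We claim that $\{u_{j,k}-\tau_kv_j\}_k$ is tight for each $j$. This is clear for $j=0$. If it holds for $j$, then

$$
z_{j,k}-\tau_k\zeta_j=f_k-K(u_{j,k}-\tau_kv_j)+o(1)
$$

is tight. Therefore $z_{j,k}(x,t+k)\to\zeta_j(x,t)$ in $L^2$ on bounded time intervals. Put $\chi_k=\chi_{I_{j,k}}$. Confinement and $\zeta_j\ne0$ a.e. imply that $\chi_k(x,t+k)\to\chi_{\{\zeta_j>0\}}(x,t)$ in measure on bounded time intervals. By dominated convergence, $\chi_k\tau_k\zeta_{j+1}-\tau_kv_{j+1}\to0$ in $L^2(Q)$. From (3.1),

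$$
M_{I_{j,k}}(u_{j+1,k}-\tau_kv_{j+1})=\chi_kf_k+b_{j,k}+(\chi_k\tau_k\zeta_{j+1}-\tau_kv_{j+1})+o(1).
$$

The right side is tight, and Lemma 3.1 completes the induction.

Taking norms over $\Omega\times(k/2,\infty)$, we conclude that

$$
\|v_{j+1}-v_j\|\le\liminf_{k\to\infty}\|u_{j+1,k}-u_{j,k}\|\le N\rho^j\qquad\text{for all }j .
$$

This contradicts Lemma 3.6. ∎

### 3.3. Divergence for small Tikhonov parameters

We now come to the main result.

**Theorem 3.7.** *There is $\kappa_0>0$, depending only on $\Omega$, with the following property. Let $\alpha=0<\beta\le\infty$ and $0<\kappa\le\kappa_0$. Then, for every $y_d$ in a residual subset of $Y$:*

1. *The solution of* (P) *satisfies strict complementarity.*
2. *Algorithm 1 does not converge for any $u_0\in L_c^2(Q)$.*
3. *The set of $u_0$ for which it converges is meager in $L^2(Q)$, and nowhere dense if $\beta=\infty$.*
4. *If $\beta=\infty$ and $u_0\in L_c^2(Q)$, there is $T_0<\infty$ such that the algorithm for $(\mathrm P_T)$ started at $u_0$ does not converge for any $T\ge T_0$.*

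The proof uses an approximate cycle of length three, which is constructed in Appendix A. From here on, the indices of $\zeta_i$ and $v_i$ are read modulo 3.

**Lemma 3.8.** *There are a compact set $S\subset\Omega\times\mathbb R$ with $|S|>0$ and positive constants $\kappa_0,c_0,C_0$, all depending only on $\Omega$, with the following property. For $0<\kappa\le\kappa_0$ and $\delta>0$, there are measurable $\zeta_0,\zeta_1,\zeta_2:S\to\mathbb R$ satisfying*

$$
c_0\le|\zeta_i|\le C_0,\qquad \zeta_1-\zeta_2\ge c_0,\qquad \|\zeta_i-\zeta_0+Rv_i/\kappa\|_{L^2(S)}\le\delta
$$

*for $i=0,1,2$, where $v_{i+1}=\chi_{\{\zeta_i>0\}}\zeta_{i+1}$ in $S$ and $v_{i+1}=0$ outside $S$.*

*Proof of Theorem 3.7.* Let $F_N$ be the set of pairs $(y_d,u_0)$ such that, for every $T_0<\infty$, there is $T\in[T_0,\infty]$ for which the iterates for $(\mathrm P_T)$ are $N$-confined and convergent. By Lemma 3.2, every pair for which Algorithm 1 converges belongs to some $F_N$. If $\beta=\infty$, then $F_N$ does not depend on $N$. Thus all four assertions follow from Lemmas 2.1 and 3.3 once we know that $F_N$ is avoidable. Fix a tight set $\mathcal U$, an open set $O$, and $y_d^*\in O$.

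*Step 1. Extension of the cycle.* Let

$$
\Lambda=c_0+\sup\{\|Rv/\kappa\|_\infty:|v|\le C_0\chi_S\},\qquad C_1=\max\{C_0,2\Lambda\}.
$$

Consider a cylinder $W=\Omega\times(-\ell,\ell)\supset S$. By (2.3), if $|v|\le C_0\chi_S$, then the $L^2$ norm of $Rv/\kappa$ outside $W$ is at most $C_2e^{-\lambda\ell}$, with $C_2$ independent of $\ell$. Choose $\nu\in(0,|S|/4)$, $\ell$, and $\delta>0$ so that

$$
LC_K\big(C_1\sqrt\nu+C_2e^{-\lambda\ell}+2\delta\big)\le c_0/4,\qquad(36\delta/c_0)^2\le\nu. \tag{3.6}
$$

Take $\zeta_i$ and $v_i$ from Lemma 3.8. Define $p=\zeta_0$ in $S$, $p=-\Lambda$ in $W\setminus S$, and $p=0$ elsewhere. Extend $\zeta_i$ outside $S$ by $\zeta_i=p-Rv_i/\kappa$. Then $\zeta_i\le-c_0$ in $W\setminus S$. With $E_i=W\cap\{\zeta_i>0\}$, we obtain

$$
c_0\le|\zeta_i|\le C_1\ \text{in }W,\qquad v_{i+1}=\chi_{E_i}\zeta_{i+1},\qquad\|p-Rv_i/\kappa-\zeta_i\|\le\delta. \tag{3.7}
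$$

In $W$, the function $p$ has the sign of $\zeta_0$, and $|p|\ge c_0$.

*Step 2. Choice of the targets.* Choose $\tilde p\in C_c^\infty(\Omega\times\mathbb R)$ with $\|\tilde p-p\|\le\delta/(6C_K)$. Let $w=\kappa(-\partial_t-\Delta)\tilde p$, so that $G^*w=\kappa\tilde p$. Fix $\varepsilon>0$ such that $O$ contains the ball about $y_d^*$ of radius $2\varepsilon\|w\|_{L^2\cap L^\infty}$. Put $g^*=G^*y_d^*/\kappa$, and consider all functions

$$
g^*-K_Tu\quad\text{and}\quad g^*-K_TM_{I,T}^{-1}(\chi_Ig^*+b). \tag{3.8}
$$

Here $T$ and $I$ are arbitrary, $u\in\mathcal U$, and $0\le b\le\beta\chi_{Q_N}$, with $b=0$ if $\beta=\infty$. By Lemma 3.1, these functions form a tight set.

We translate $S,W,E_i,p,\tilde p,w,\zeta_i,v_i$ forward in time by the same amount and keep their names. We take the amount so large that $W$ and $\operatorname{supp}\tilde p$ lie in $\Omega\times(N,\infty)$, and that every function in (3.8) has $L^2(W)$ norm at most $\varepsilon\delta/2$.

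Let $O'\subset O$ be a sufficiently small ball about $y_d^*+\varepsilon w$. For each $y_d\in O'$ there is then $T_0<\infty$ such that, for all $T\in[T_0,\infty]$,

$$
g_T=g^*+\varepsilon p+q,\qquad\|q\|\le\frac{\varepsilon\delta}{2C_K},\qquad\|(K_T-K)v_i\|\le\delta\quad(i=0,1,2). \tag{3.9}
$$

Finally, set $r=\varepsilon\delta/C_K$.

*Step 3. The iterates follow the cycle forever.* Let $y_d\in O'$, $T\in[T_0,\infty]$, and $\operatorname{dist}(u_0,\mathcal U)<r$. Suppose that the iterates for $(\mathrm P_T)$ are $N$-confined. We prove by induction that

$$
|(I_j\cap W)\,\triangle\,E_j|\le\nu\qquad\text{for all }j\ge0. \tag{3.10}
$$

By Step 2, $\|z_0/\varepsilon-p\|_{L^2(W)}\le2\delta$. Chebyshev's inequality and (3.6) give (3.10) for $j=0$.

Assume (3.10) for $j$, and write $\chi=\chi_{I_j}$ and $M=M_{I_j,T}$. By (3.7) and (3.9), the function $f=p-K_Tv_{j+1}-\zeta_{j+1}$ satisfies $\|f\|_{L^2(Q)}\le2\delta$. Furthermore,

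$$
M(M^{-1}\chi p-v_{j+1})=(\chi-\chi_{E_j})\zeta_{j+1}+\chi f .
$$

Splitting the first term on the right into its parts inside and outside $W$, we bound the norm of the right side by $C_1\sqrt\nu+C_2e^{-\lambda\ell}+2\delta$. Hence $a=K_T(M^{-1}\chi p-v_{j+1})$ satisfies $\|a\|_\infty\le c_0/4$, by (3.6). From (3.1) and (3.9),

$$
z_{j+1}=\varepsilon(\zeta_{j+1}+f-a)+\big[g^*-K_TM^{-1}(\chi g^*+b_j)\big]+\big[q-K_TM^{-1}\chi q\big].
$$

Each bracket has $L^2(W)$ norm at most $\varepsilon\delta/2$. For the first this follows from Step 2, and for the second from (2.6) and (3.9). Thus $\|z_{j+1}/\varepsilon-\zeta_{j+1}+a\|_{L^2(W)}\le3\delta$. Chebyshev's inequality gives

$$
\big|\{|z_{j+1}/\varepsilon-\zeta_{j+1}|>c_0/3\}\cap W\big|\le(36\delta/c_0)^2\le\nu. \tag{3.11}
$$

Since $|\zeta_{j+1}|\ge c_0$ in $W$ and the sequence is confined, (3.10) follows for $j+1$.

*Step 4. Conclusion.* Let $j\equiv1\pmod3$. By (3.11) and $\zeta_1-\zeta_2\ge c_0$, we have $z_j-z_{j+1}\ge\varepsilon c_0/3$ on a subset of $S$ of measure at least $|S|/2$. Therefore $\{z_j\}$ does not converge, and neither does $\{u_j\}$. Thus $(y_d,u_0)\notin F_N$, and $F_N$ is avoidable. ∎

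This has a consequence within the setting of [4]. For $T<\infty$, let $\bar u_T$ solve $(\mathrm P_T)$. Let $r_T$ be the supremum of the radii of balls about $\bar u_T$ in $L^2(Q_T)$ from all of whose points the algorithm converges. By [4, Corollary 2.7 and Remark 2.8], $r_T>0$.

**Corollary 3.9.** *If $\alpha=0$, $\beta=\infty$, and $\kappa\le\kappa_0$, then $\lim_{T\to\infty}r_T=0$ for a residual set of targets in $Y$.*

*Proof.* Extend $\bar u_T$ by zero. The variational inequalities for $\bar u_T$ and $\bar u$ give

$$
\|\bar u_T-\bar u\|\le\|g_T-g\|+\|(K_T-K)\bar u\|\to0.
$$

By assertion 4 of Theorem 3.7, $\limsup_Tr_T\le\|u_0-\bar u\|$ for every $u_0\in L_c^2(Q)$. These controls are dense. ∎

*Remark 3.10.* If $\beta=\infty$ and $\kappa\le\kappa_0$, taking $\mathcal U=\{u_0\}$ in the proof of Theorem 3.7 shows that each fixed $u_0\in L^2(Q)$ leads to divergence for an open dense set of targets. Theorems 3.4 and 3.7 concern the undamped method and generic targets. They do not decide convergence for a prescribed target, and the amplitude of the oscillation can be small. We have not estimated $\kappa_0$; Theorem 2.2 shows that it cannot exceed $\lambda^{-2}$.

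## Appendix A. Proof of Lemma 3.8

We first construct the differences $d_1=\zeta_1-\zeta_0$ and $d_2=\zeta_0-\zeta_2$. This step exploits the absence of a maximum principle for $\Delta^2$.

**Lemma A.1.** *There are a compact set $S\subset\Omega\times\mathbb R$ with $|S|>0$ and functions $\sigma_1,\sigma_2\in C(S)$, extended by zero, such that $d_i=-R\sigma_i$ satisfy*

$$
d_1+d_2>0\ \text{ in }S,\qquad d_i<0\ \text{ in }S\cap\{\sigma_i\le0\}\quad(i=1,2). \tag{A.1}
$$

*Proof. Step 1. Spatial profiles.* Let $\tilde\phi$ be an eigenfunction orthogonal to $\phi$, and put $\phi_1=\tilde\phi$ and $\phi_2=-\tilde\phi$. Choose balls $B_i$ with $\bar B_i\subset\{\phi_i>0\}$. They are disjoint. Fix $0<\eta<\min_{\bar B_1\cup\bar B_2}\phi$.

If $B_i$ has center $x_i$ and radius $\varrho_i$, put $s=\varrho_i^2-|x-x_i|^2$. Let $a_i=e^{-1/s}$ in $B_i$ and $a_i=0$ outside. Near $\partial B_i$,

$$
\Delta^2a_i=a_i\big(16|x-x_i|^4s^{-8}+O(s^{-7})\big).
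$$

Hence $\Delta^2a_i\ge0$ outside a smaller concentric ball $B_i'$. By (2.1), there are $0\le\psi_i\in C_c^\infty(B_i')$ and $C_3>0$ with $2\phi\le A^{-1}\psi_i\le C_3\phi$. For a sufficiently large constant $C_4$, the function

$$
\tilde D_i=A^{-1}\psi_i-\phi-C_4a_i
$$

is negative in $\bar B_i'$.

Take a smooth $\Theta:\mathbb R\to\mathbb R$ with $\Theta(\xi)=\xi$ for $\xi\ge-\eta/2$ and $-\eta\le\Theta(\xi)<0$ for $\xi<0$. Set $D_i=\Theta(\tilde D_i)$. Since $D_i-\tilde D_i\in C_c^\infty(B_i)$, the function $D_i$ lies in the domain of $A^2$, and $\Delta^2D_i$ is bounded and continuous.

We have $D_i\ge\phi$ outside $B_i$ and $D_i\ge-\eta$ everywhere. Thus $D_1+D_2>0$ in $\Omega$. The set $\{D_i\ge0\}$ misses $\bar B_i'$, and $D_i=\tilde D_i$ near it. Therefore

$$
-\Delta^2D_i\ge\lambda^2\phi\ge(\lambda^2/C_3)D_i\qquad\text{in }\{D_i\ge0\}. \tag{A.2}
$$

*Step 2. Localization in time.* Let $l=\sqrt{6C_3}/\lambda$ and $\vartheta(t)=\max\{1-t^2/l^2,0\}^2$. Then $\vartheta\in H^2(\mathbb R)$. On $[-l,l]$, with one-sided derivatives at the endpoints,

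$$
\vartheta''+6\vartheta/l^2=(2+6t^4/l^4)/l^2\ge2/l^2. \tag{A.3}
$$

By (2.1), we can choose $\varepsilon>0$ with $\varepsilon|\tilde\phi|\le\phi/l^2$. On $\Pi=\Omega\times[-l,l]$ define

$$
\hat\sigma_i=\vartheta''D_i-\vartheta\Delta^2D_i+\varepsilon\phi_i .
$$

Where $D_i\ge0$, (A.2) and (A.3) give $\hat\sigma_i\ge2D_i/l^2+\varepsilon\phi_i$. This is positive, because $\phi_i>0$ in $B_i$ and $D_i\ge\phi$ outside $B_i$. Consequently, $N_i=\{\hat\sigma_i\le0\}$ is a compact subset of $B_i\times[-l,l]$ on which $D_i<0$.

Since $\tilde\phi$ is an eigenfunction, $R(\chi_\Pi\tilde\phi)=m(t)\tilde\phi$ with $m>0$. Thus

$$
\hat d_i:=-R(\chi_\Pi\hat\sigma_i)=\vartheta D_i-\varepsilon m\phi_i .
$$

It follows that $\hat d_i<0$ in $N_i$ and $\hat d_1+\hat d_2\ge0$ everywhere.

*Step 3. Localization in space.* Take a compact set $\Omega'$ with $\bar B_1\cup\bar B_2\subset\Omega'\subset\Omega$. Put $S=\Omega'\times[-l,l]$ and $\sigma_i=\chi_S\hat\sigma_i$. Then

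$$
d_i=\hat d_i+R(\chi_{\Pi\setminus S}\hat\sigma_i).
$$

The last term is everywhere positive, so $d_1+d_2>0$. By (2.3), it tends uniformly to zero as $|\Omega\setminus\Omega'|\to0$. Hence $d_i<0$ in $N_i$ if $\Omega'$ is large enough. ∎

*Proof of Lemma 3.8. Step 1. Modification near the zeros of $d_2$.* By compactness, (A.1) persists if we subtract a small constant from $\sigma_2$ on $S$. Since $R\chi_S>0$, the zero sets of $d_2$ for distinct constants are disjoint. We may therefore assume that $|S\cap\{d_2=0\}|=0$.

Put $S_0=S\cap\{|d_2|<\eta'\}$ and $S_1=S\setminus S_0$, and replace $\sigma_1$ by $\chi_{S_1}\sigma_1$. This leaves $d_2$ unchanged, and the change in $d_1$ tends uniformly to zero as $\eta'\to0$. For small $\eta'>0$ we obtain the following properties.

* $d_1+d_2>0$ in $S$.
* On the compact set $S_1$, each $\sigma_i$ is continuous, and $d_i\ge0$ implies $\sigma_i>0$.
* On $S_0$ we have $\sigma_1=0$ and $\sigma_2>0$, and $d_1$ is bounded below by a positive constant.

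*Step 2. A pointwise representation.* Fix a point of $S$. For $\xi\in\mathbb R$, put $(\zeta_0,\zeta_1,\zeta_2)=(\xi,\xi+d_1,\xi-d_2)$, so that $\zeta_1>\zeta_2$. Call $\xi$ *admissible* if none of these three numbers is zero. Define

$$
V(\xi)=\big(\chi_{\{\zeta_2>0\}}\zeta_0,\ \chi_{\{\zeta_0>0\}}\zeta_1,\ -\chi_{\{\zeta_1>0\}}\zeta_2\big).
$$

We show that $(0,\sigma_1,\sigma_2)$ is a positive combination of vectors $V(\xi)$ with admissible $\xi$. The relevant sign patterns are the following.

| Type | Signs of $(\zeta_0,\zeta_1,\zeta_2)$ | Occurs if | $V(\xi)$ |
|---|---|---|---|
| a | $(-,+,-)$ | $d_1>0$ | $(0,\ 0,\ d_2-\xi)$ |
| b | $(+,-,-)$ | $d_1<0$ | $(0,\ \xi+d_1,\ 0)$ |
| c | $(+,+,-)$ | $d_2>0$ | $(0,\ \xi+d_1,\ d_2-\xi)$ |
| d | $(-,+,+)$ | $d_2<0$ | $(\xi,\ 0,\ d_2-\xi)$ |
| e | $(+,+,+)$ | always | $(\xi,\ \xi+d_1,\ d_2-\xi)$ |

We use an elementary fact. Suppose that a vector is a combination, with positive coefficients, of a finite spanning family of a vector space. Then this remains true after small perturbations of the vector and the family within that space, and the coefficients can be chosen continuously.

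*Points of $S_1$ with $d_2<0$.* Here $d_1>0$, and hence $\sigma_1>0$. Type a gives the direction $(0,0,1)$. Type d gives directions arbitrarily close to $(0,0,-1)$ as $\xi\uparrow0$, and to $(-1,0,0)$ as $\xi\downarrow d_2$. Type e gives directions arbitrarily close to $(1,1,-1)$ as $\xi\to\infty$. These four vectors span $\mathbb R^3$, and

$$
(0,\sigma_1,\sigma_2)=\sigma_1(1,1,-1)+\sigma_1(-1,0,0)+s(0,0,1)+s'(0,0,-1)
$$

whenever $s,s'>0$ and $s-s'=\sigma_1+\sigma_2$. The elementary fact gives the representation.

*Points of $S_1$ with $d_2>0$.* Here $\sigma_2>0$. We use only types a, b, and c, whose vectors lie in $\{0\}\times\mathbb R^2$. As $\xi\uparrow d_2$, type c gives directions arbitrarily close to $(0,1,0)$ with positive third component.

If $d_1<0$, type b gives the direction $(0,-1,0)$. Together with a suitable vector of type c, it generates a cone that contains $(0,\sigma_1,\sigma_2)$ in its relative interior.

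If $d_1\ge0$, then $\sigma_1>0$, so a second direction close to $(0,0,1)$ suffices. Type a supplies it when $d_1>0$. Type c with $\xi\downarrow0$ supplies it when $d_1=0$.

*Points of $S_0$.* Take $\xi=c-d_1$, where $2c>0$ is a lower bound for $d_1$ and $d_1+d_2$ on $S_0$. This value is of type a, all $|\zeta_i|$ are at least $c$, and $(0,0,\sigma_2)$ is a bounded positive multiple of $V(\xi)$.

*Step 3. Uniformity.* The values $\xi$ chosen at a point of $S_1$ keep their types at nearby points. By the elementary fact, they also represent $(0,\sigma_1,\sigma_2)$ there, with continuous positive coefficients. We cover $S_1$ by finitely many such neighborhoods and pass to a Borel partition. Together with the choice on $S_0$, this gives bounded measurable functions $\xi^1,\dots,\xi^4$ and $\theta^1,\dots,\theta^4\ge0$ on $S$ such that

$$
\sum_{k=1}^4\theta^kV(\xi^k)=(0,\sigma_1,\sigma_2),
$$

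and all the associated $|\zeta_i|$ are bounded away from zero. Where fewer than four values are needed, we repeat one of them with coefficient zero.

Let $\xi^0$ be a constant for which all $\zeta_i\le-1$ on $S$, so that $V(\xi^0)=0$. Choose $c_0,C_0>0$ such that $c_0\le d_1+d_2$ on $S$ and $c_0\le|\zeta_i|\le C_0$ for each of $\xi^0,\dots,\xi^4$. Choose $\kappa_0>0$ with $\kappa_0\sum_k\theta^k\le1$. All these objects depend only on $\Omega$.

*Step 4. Chattering.* For $\kappa\le\kappa_0$, the five weights $1-\kappa\sum_k\theta^k,\ \kappa\theta^1,\dots,\kappa\theta^4$ are nonnegative and add up to one. There is a sequence of partitions of $S$ into five measurable sets whose characteristic functions converge weakly* to these weights. To obtain it, intersect $S$ with the cubes of finer and finer grids, and split each piece in proportion to the integrals of the weights.

For each partition, let $\xi=\xi^k$ on its $k$th set, $k=0,\dots,4$. Define $\zeta_i$ as in Step 2 and $v_i$ as in the statement of the lemma. Along the sequence,

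$$
(v_0,v_1,-v_2)=V(\xi)\rightharpoonup\kappa(0,\sigma_1,\sigma_2)\quad\text{in }L^2(S)^3 .
$$

Since $R$ is bounded from $L^2$ into the bounded continuous functions,

$$
\kappa^{-1}(Rv_0,Rv_1,Rv_2)\to(0,-d_1,d_2)
$$

pointwise and boundedly, and hence in $L^2(S)^3$. On the other hand, $\zeta_i-\zeta_0$ equals $0$, $d_1$, and $-d_2$ for $i=0,1,2$, respectively. Therefore $\|\zeta_i-\zeta_0+Rv_i/\kappa\|_{L^2(S)}\to0$, and a sufficiently fine partition gives the lemma. ∎
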